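# Moment kernel networks approximate smooth equivariant operators at a size independent of spatial dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Moment kernels describe all convolutions equivariant to rotations and reflections by formulas in which the spatial dimension $d$ does not appear. We ask whether the same is true of nonlinear operators. We consider equivariant operators between scalar-valued images on $\mathbb R^d$ that have four bounded derivatives in the uniform norm and whose sensitivity decays along each axis. On images with bounded derivatives up to order four, we prove that one finite list of gated moment kernel networks approximates all such operators in all dimensions. The list depends only on the accuracy, the bounds and the number of input channels. When the operators in different dimensions are consistent with one another, a single network serves for every $d$. Their output can then be recovered from random $n$-dimensional slices of the image with bias $O(1/n)$, uniformly in $d$. This rate is optimal. With only two bounded derivatives, both uniform recovery from slices and approximation by a single network can fail.

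## 1 Introduction

Equivariant convolutional networks give consistent answers when an image is rotated or reflected, but their kernels have usually been derived separately for each dimension. Fang, Schlamowitz, Bennecke and Tward [1] avoid this by writing every $O(d)$-equivariant kernel in terms of radial functions, coordinates and Kronecker deltas. Their moment kernels are complete and dimension-agnostic, as a description of one linear layer. This leaves open whether a nonlinear task needs a larger network as $d$ grows, and whether weights fitted in one dimension mean anything in another.

Several results address expressivity in a fixed dimension, including the universality theorems of Yarotsky [2] and of Kumagai and Sannai [3]. They give no control as $d$ varies. Across dimensions, Schoenberg [4] showed that a positive isotropic filter that extends consistently to every $d$ is a mixture of Gaussians. Diaconis and Freedman [5] proved an approximate version for a single large $d$. Laurent and Munthe-Kaas [6] classified the formal Taylor series of local equivariant maps on vector fields across dimensions. These results concern linear filters or formal series.

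A second line of work studies models that accept inputs of any size [7], their universality on a limit space [8], and the use of sampling to relate sizes [9]. Gregory et al. [10] give conditions under which learned PDE solvers transfer exactly between spatial dimensions. Closest to our method is the dimension reduction of Ghazi, Kamath and Raghavendra [11], which followed De, Mossel and Neeman [12]. They showed that Gaussian slices approximately preserve pairwise correlations of low-degree polynomials. We use essentially their slices.

Here we show that slices preserve the output of every smooth equivariant operator that is consistent across dimensions. We also show that, in high dimension, approximate consistency follows from smoothness and equivariance. From these facts we obtain moment kernel networks whose size does not depend on $d$. The hypotheses, given in §2, mention no kernel, Gaussian or architecture. To our knowledge this is the first approximation theorem for general smooth equivariant operators that is uniform in the spatial dimension.

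## 2 Moment kernel networks across dimensions

We first state the transformation law that links different dimensions (§2.1), then specify the operators and images (§2.2) and the networks (§2.3).

### 2.1 Transformation laws

**Definitions.** Fix a number of channels $c$. An *image* is a continuous function $f:\mathbb R^d\to\mathbb R^c$ with $\|f\|_\infty<2$, where the norm is the supremum over positions and channels. A translation equivariant operator $\Phi$ from images to scalar fields is determined by $F(f)=\Phi(f)(0)$, since $\Phi(f)(x)=F(f(x+\cdot))$. We identify $\Phi$ with $F$, and call it *equivariant* if $F(f\circ R)=F(f)$ for all $R\in O(d)$.

A family $(F_d)_{d\ge1}$ is *dimension-agnostic* if

$$F_N(f\circ A)=F_d(f)\qquad\text{for all }A\in\mathbb R^{d\times N}\text{ with }AA^T=I. \tag{1}$$

For $N=d$ this is equivariance. For $N>d$ it adds that a stack of identical slices receives the same output as one slice.

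### 2.2 Smooth operators and images

**Operators.** An equivariant operator is *$K$-smooth* if $|F|\le K$, it is four times continuously Fréchet differentiable in the uniform norm, and

$$|D^mF(f)[g_1,\dots,g_m]|\le \frac{K}{(1+\ell)^{5}}\prod_i\|g_i\|_\infty
\quad\text{whenever }g_1=0\text{ on }\{|x_1|<\ell\}. \tag{2}$$

Here $1\le m\le4$, $\ell\ge0$, $f$ is any image, and the $g_i$ are bounded and continuous. The case $\ell=0$ bounds the derivatives, and larger $\ell$ says that distant pixels have little influence. By equivariance, (2) holds for slabs normal to any direction. A family is $K$-smooth if all its members are, and *smooth* if this holds for some $K$.

In a fixed dimension, (2) holds for any operator with four bounded derivatives and a bounded receptive field. Every network defined below is a smooth dimension-agnostic family (Lemma B.1).

**Images.** As in [1], a *signature* $\sigma$ is a possibly empty set of disjoint pairs of indices of a tensor $T$. Let $\operatorname{tr}_\sigma T$ be the result of contracting these pairs, let $|\cdot|$ be the Frobenius norm, and set

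$$|T|_*=\max_\sigma|\operatorname{tr}_\sigma T|.$$

Traces and index permutations do not increase this norm. By Cauchy–Schwarz, $|S\otimes T|_*\le|S|_*|T|_*$.

Fix $L\ge1$. The class $\mathcal K$ consists of the $C^4$ images, in all dimensions, with

$$\|f\|_\infty\le1,\qquad |\nabla^kf_j(x)|_*\le L\quad\text{for all }x,\text{ all channels }j,\text{ and }1\le k\le4 .$$

These images may depend on all $d$ coordinates. Appendix C gives examples.

### 2.3 Architecture details

**Convolutions.** Let $P_t$ be convolution with the Gaussian of covariance $tI$. For $\varphi\in C_c^\infty(0,\infty)$, put $Q_\varphi=\int\varphi(t)P_t\,dt$. A *Gaussian moment convolution* is a map $T\mapsto\operatorname{tr}_\sigma\nabla^kQ_\varphi T$, followed by a permutation of indices. Its kernel is built from derivatives of a radial function, so it is a moment kernel. None of its parameters involves $d$.

**Nonlinearity.** We use the gate $(s,T)\mapsto\operatorname{sig}(s)\,T$ of [13], where $s$ is a scalar field and $\operatorname{sig}$ is the logistic function.

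**Networks.** A *feature* is obtained from the constant $1$ and the fields $Q_\varphi f_j$ by finitely many linear combinations, Gaussian moment convolutions and gates. A *network* is a scalar feature, and its *size* is the number of operations used. Each network can be evaluated in every dimension.

## 3 Results

In the statements below, $C$ depends only on $c$ and $L$.

### 3.1 Completeness

**Theorem 3.1 (Dimension-free completeness; proved in Appendix B).** *For every $\varepsilon>0$ and $K$ there is a finite list of networks, depending only on $\varepsilon,K,L,c$, with the following properties.*

1. *For every $d$ and every $K$-smooth equivariant operator on $\mathbb R^d$, some network in the list has error at most $\varepsilon$ on all $d$-dimensional images in $\mathcal K$.*
2. *For every $K$-smooth dimension-agnostic family, one network in the list has error at most $\varepsilon$ on all of $\mathcal K$, in all dimensions at once.*

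Depth, number of tensor channels and tensor rank are therefore bounded independently of $d$. Since $\mathcal K$ is translation invariant, the error bound holds at every output position.

Rotation equivariance is essential. The shifts $F(f)=f(v)$ with $|v|=1$ satisfy (2) in every direction with $K=32$. Two shifts with $|v-v'|\ge1$ differ by at least $\sin1$ on a plane wave in $\mathcal K$. Any list approximating all shifts within $0.4$ thus has length exponential in $d$.

We can also say exactly what a single network can approximate. For a positive semidefinite $m\times m$ matrix $\Sigma$, let $\mathbb E_\Sigma$ denote expectation over centered jointly Gaussian points $X_1,\dots,X_m\in\mathbb R^d$ with $\mathbb E X_iX_j^T=\Sigma_{ij}I$.

**Corollary 3.2.** *For a function $F:\mathcal K\to\mathbb R$, the following are equivalent.*

- *(a) $F$ is a uniform limit of networks.*
- *(b) $F$ is a uniform limit of smooth dimension-agnostic families.*
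- *(c) $F$ can be estimated from a number of Gaussian samples independent of $d$. That is, for every $\varepsilon>0$ there are $m$, $\Sigma$ and a continuous function $H$ such that*
$$\mathbb E_\Sigma\big|H(f(X_1),\dots,f(X_m))-F(f)\big|\le\varepsilon\quad\text{for all }f\in\mathcal K .$$

### 3.2 Transfer between dimensions

Let $W$ be a $d\times n$ matrix with independent $N(0,1/n)$ entries. We call $f\circ W$ a *random $n$-dimensional slice* of $f$.

**Theorem 3.3 (Slicing; proved in Appendix A).** *For every $K$-smooth dimension-agnostic family, all $d,n\ge1$ and every $d$-dimensional $f\in\mathcal K$,*

$$\big|\mathbb E F_n(f\circ W)-F_d(f)\big|\le\frac{CK}{n},\qquad
\mathbb E\big(F_n(f\circ W)-F_d(f)\big)^2\le\frac{CK^2}{n}.$$

If a target $F$ and a trained network $F'$ are both $K$-smooth dimension-agnostic families, it follows that

$$|F_d(f)-F'_d(f)|\le\mathbb E\,|F_n(f\circ W)-F'_n(f\circ W)|+2CK/n .$$

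Error on slices of one fixed dimension thus controls error in every dimension.

**Why slices suffice.** Equivariance makes the output on $f\circ A$ a function of $AA^T$. We move $AA^T$ from $I$ to $WW^T$ by shrinking the original coordinates and growing the slice coordinates. To first order, shrinking the original coordinates has the opposite effect to adding noise along an unused coordinate. Each slice coordinate carries variance at most $1/n$, so it is almost unused, and the two effects nearly cancel.

A related argument shows that (1) is nearly automatic in high dimension.

**Theorem 3.4 (Extension; proved in Appendix A).** *For every $K$-smooth equivariant operator $F$ on $\mathbb R^d$ there is a $CK$-smooth dimension-agnostic family $G$ such that $|F(f)-G_d(f)|\le CKd^{-1/6}$ for all $d$-dimensional $f\in\mathcal K$.*

### 3.3 Sharpness

**Theorem 3.5 (Lower bounds; proved in Appendix C).** *There are absolute constants $K_0,c_0>0$ for which the following hold. All families below are dimension-agnostic, bounded by $K_0$, and infinitely differentiable in each dimension.*

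1. *Let $r\in\{2,3,4\}$ and $n\ge1$. Some family satisfies (2) for $m\le r$ with constant $K_0$, vanishes identically in dimensions $d\le n$, and takes a value at least $c_0n^{-(r-2)/2}$ on $\mathcal K$.*
2. *Some family satisfies (2) for $m\le2$ with constant $K_0$ and has uniform distance at least $1/2$ on $\mathcal K$ from every network.*

By the case $r=4$, no method that observes only dimensions up to $n$ can improve the worst-case rate $1/n$. By the case $r=2$, two bounded derivatives give no uniform transfer at all.

## 4 Discussion

**Summary.** The dimension-independence of moment kernels extends from linear layers to smooth nonlinear operators. On $\mathcal K$, such operators are approximated by networks whose size does not depend on $d$. Consistent families are determined by their $n$-dimensional behavior up to an error of order $1/n$.

**Limitations.** We work in the continuum, with scalar input and output channels. Our networks use smooth gates and Gaussian tails, whereas [1] uses a log-magnitude nonlinearity and small discrete kernels. Size counts tensor channels, and a channel of rank $r$ still has $d^r$ components. We give no explicit size bound, and our constants do not yield a practical guarantee for passing from 2D to 3D. The transfer bound requires control of $K$ for the trained network. We do not know whether three derivatives suffice in Theorem 3.1, and we do not claim that the exponent $1/6$ is optimal.

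## A Proof of the slicing and extension theorems

Throughout, $Z$ is a standard Gaussian vector.

### A.1 Preliminaries

**Gaussian interpolation.** Let $\Sigma(z)$ be a linear path of positive semidefinite matrices, and let $h(X_1,\dots,X_m)$ have bounded continuous derivatives up to order two. Gaussian integration by parts gives

$$\frac{d}{dz}\mathbb E_{\Sigma(z)}h=\frac12\sum_{i,j}\Sigma'_{ij}\,\mathbb E_{\Sigma(z)}\nabla_i\cdot\nabla_jh. \tag{3}$$

In particular, for a function of one point,

$$|P_th-h|\le\tfrac t2\sup|\Delta h|. \tag{4}$$

**Locality.** If $F$ is $K$-smooth on $\mathbb R^N$ and $\|g\|_\infty,\|g'\|_\infty\le1$, then for $\ell>0$,

$$|F(g)-F(g')|\le K\sup_{[-2\ell,2\ell]^N}|g-g'|+2NK(1+\ell)^{-5}. \tag{5}$$

To see this, take a continuous $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-\ell,\ell]$ and to $0$ outside $[-2\ell,2\ell]$. Split $g-g'$ using

$$1=\prod_a\chi(y_a)+\sum_a(1-\chi(y_a))\prod_{a'<a}\chi(y_{a'}).$$

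Then apply (2) with $m=1$ to each piece, along the segment from $g$ to $g'$.

**Contractions.** Place a tensor at each vertex of a multigraph without loops, with one index per incident edge, and sum over all edge indices. The result is at most the product of the Frobenius norms in absolute value. This follows from Cauchy–Schwarz by absorbing the vertices one at a time.

### A.2 A Grothendieck inequality for contractions

The next lemma lets us sum over $d$ coordinates at no cost in $d$. It is a form of Blei's multilinear Grothendieck inequality [14]. We include a proof by the standard truncation method.

**Lemma A.1.** *Let $\Gamma$ be a multigraph without loops, with $m$ vertices and $q$ edges, and give each edge $e$ a finite index set $I_e$. Let $B$ be an $m$-linear form on bounded continuous functions that is bounded in the uniform norm. Let $T_v$ be bounded continuous functions with values in $\bigotimes_{e\ni v}\mathbb R^{I_e}$. Then*

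$$\Big|\sum_{i\in\prod_eI_e}B[T_1^{i},\dots,T_m^{i}]\Big|\le C_\Gamma\|B\|\prod_v\sup_y|T_v(y)|,$$

*where $T_v^i$ is the component selected by the edges at $v$, and $C_\Gamma$ depends only on $m$ and $q$.*

**Proof.** Normalize so that $\sup|T_v|\le1$. A finite partition of unity on the range of $T_v$ approximates it uniformly by $\sum_lp_l(y)t_l$, with $p_l\ge0$, $\sum_l p_l=1$ and $|t_l|\le1$. The map $z\mapsto\sum_l z_lp_l$ does not increase the uniform norm. We may therefore assume that each argument of $B$ is a function on a finite set.

For this fixed $B$, let $\kappa$ be the supremum of the left side over all index sets and all $T_v$ with $\sup|T_v|\le1$. By the contraction bound, $\kappa$ is at most the sum of the absolute values of the coefficients of $B$, so it is finite.

Take independent uniform sign vectors $\epsilon_e\in\{\pm1\}^{I_e}$ and set $\xi_v(y)=\langle T_v(y),\bigotimes_{e\ni v}\epsilon_e\rangle$. The sum to be bounded is $\mathbb E B[\xi_1,\dots,\xi_m]$. We have $\mathbb E\xi_v(y)^2\le1$. Iterating $\mathbb E|\sum_i\epsilon_ix_i|^4\le3(\sum_i|x_i|^2)^2$ gives $\mathbb E\xi_v(y)^4\le3^q$.

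Let $\xi'_v$ be $\xi_v$ clipped to $[-\lambda,\lambda]$, and put $\xi''_v=\xi_v-\xi_v'$. Then $\mathbb E\xi''_v(y)^2\le3^q/\lambda^2$, and

$$B[\xi_1,\dots,\xi_m]=B[\xi'_1,\dots,\xi'_m]+\sum_vB[\xi'_1,\dots,\xi'_{v-1},\xi''_v,\xi_{v+1},\dots,\xi_m].$$

The first term is at most $\lambda^m\|B\|$ in absolute value. In each other term, the function at a vertex depends only on the signs of its incident edges. The expectation of that term is therefore another $\Gamma$-contraction, with index sets $\{\pm1\}^{I_e}$. Giving each endpoint of $e$ the factor $2^{-|I_e|/2}$ makes the new Frobenius norms equal to the $L^2$ norms. Hence

$$\kappa\le\lambda^m\|B\|+m3^{q/2}\lambda^{-1}\kappa .$$

Taking $\lambda=2m3^{q/2}$ proves the lemma. ∎

### A.3 Derivatives with respect to a linear change of coordinates

Let $F$ be $K$-smooth and equivariant on $\mathbb R^N$, and let $f\in\mathcal K$ be $d$-dimensional. For $\rho>0$ put $\theta(y)=y\min(1,\rho/|y|)$. For $A\in\mathbb R^{d\times N}$ define

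$$u(A)=F(f\circ A\circ\theta).$$

Since $\theta$ is bounded, $u$ has bounded continuous derivatives up to order four. Since $\theta$ commutes with $O(N)$, we have $u(AR)=u(A)$, so $u$ depends only on $AA^T$. By (5), $u(A)\to F(f\circ A)$ uniformly in $A$ as $\rho\to\infty$.

Write $\nabla_a$ and $\Delta_a$ for the gradient and Laplacian in the $a$th column of $A$.

**Lemma A.2.** *There is $M=CK$, independent of $d,N,\rho$, such that for all columns $a,a'$,*

$$|\nabla_au|,\quad|\Delta_au|,\quad|\Delta_a\Delta_{a'}u|\ \le\ M .$$

**Proof.** Put $g=f\circ A\circ\theta$. Let $w_1,\dots,w_m$ be products of coordinates of $\theta$, with at most four factors in total. We first show that the form

$$B[h_1,\dots,h_m]=D^mF(g)[w_1h_1,\dots,w_mh_m]$$

has norm at most $CK$.

Choose $J\ge1$ with $2^J\ge\rho$, and a continuous partition of unity $p_0,\dots,p_J$ on $\mathbb R$. We require that $p_l(t)=0$ for $|t|<2^{l-1}$ when $l\ge1$, and for $|t|>2^{l+1}$ when $l<J$. Expand each factor as $\theta_a(y)=\sum_l\theta_a(y)p_l(y_a)$. The $l$th piece is bounded by $2^{l+1}$. At most $(l+1)^4$ of the resulting terms have largest index $l$. By (2) and the symmetry of $D^mF$, each of them has norm at most $K2^{4(l+1)}2^{-5(l-1)}$. The sum over $l$ is at most $CK$.

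Now $\partial g/\partial A_{ia}=\theta_a\,(\partial_if)\circ A\circ\theta$. This bounds $v\cdot\nabla_au$ by $CKL$ for each unit vector $v$.

By the chain rule, $\Delta_a\Delta_{a'}u=\sum_{i,j}\partial_{A_{ia}}^2\partial_{A_{ja'}}^2u$ is a sum of 15 expressions $\sum_{i,j}B[T_1,\dots,T_m]$, with $B$ as above. Each $T_v$ is a derivative of $f$ evaluated at $A\theta(y)$, and each of $i,j$ occurs twice. An index that occurs twice in one $T_v$ produces a trace, and the traced tensor still has norm at most $L$ in each channel. The remaining indices are the edges of a multigraph without loops. Lemma A.1, applied to each choice of channels, bounds the expression by $CK$. The same argument bounds $\Delta_au$. ∎

### A.4 Slicing

**Lemma A.3.** *Let $N=d+n+1$, with $F$ and $f$ as in §A.3. Write matrices in blocks of $d$, $n$ and $1$ columns. Then*

$$\big|F(f\circ[I,0,0])-\mathbb E F(f\circ[0,W,0])\big|\le CK/n .$$

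**Proof.** Let $b$ denote the last column, and let $a$ range over the $n$ middle columns. Consider $A=[\operatorname{diag}(\sqrt{s_i}),V,0]$ with all $s_i>0$. Placing $\eta e_i$ in column $b$ has the same effect on $AA^T$ as replacing $s_i$ by $s_i+\eta^2$. Differentiating twice at $\eta=0$ and summing over $i$ gives

$$\frac{\partial}{\partial s}\,u([\sqrt s I,V,0])=\tfrac12(\Delta_bu)([\sqrt sI,V,0]). \tag{6}$$

Put $A_t=[\sqrt{1-t}\,I,\sqrt t\,W,0]$ and $\Lambda_a=\Delta_au-\Delta_bu$. By (3) and (6), for $0<t<1$,

$$\frac{d}{dt}\mathbb E u(A_t)=-\frac12\mathbb E\Delta_bu(A_t)+\frac1{2n}\sum_a\mathbb E\Delta_au(A_t)=\frac1{2n}\sum_a\mathbb E\Lambda_a(A_t).$$

Exchanging columns $a$ and $b$ preserves $u$, so $\Lambda_a$ vanishes when both columns are zero. In $A_t$, column $b$ is zero. Column $a$ is independent of the other columns and has covariance $(t/n)I$. Lemma A.2 gives $|\Delta_a\Lambda_a|\le2M$, so (4) gives

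$$|\mathbb E\Lambda_a(A_t)|\le tM/n .$$

Integrating yields $|\mathbb Eu(A_1)-u(A_0)|\le M/(4n)$. Let $\rho\to\infty$. ∎

**Proof of Theorem 3.3.** Apply Lemma A.3 to $F_N$. By (1), its two terms are $F_d(f)$ and $\mathbb EF_n(f\circ W)$, which gives the first bound. By the product rule, the family $F^2$ is $16K^2$-smooth. Apply the first bound to both $F$ and $F^2$ in the identity

$$\mathbb E(Y-y)^2=(\mathbb EY^2-y^2)-2y(\mathbb EY-y),$$

with $Y=F_n(f\circ W)$ and $y=F_d(f)$. ∎

### A.5 Adding a dimension

Let $F$ be $K$-smooth and equivariant on $\mathbb R^k$, with $k\ge3$. Let $O$ consist of the first $k$ columns of a uniformly random matrix in $O(k+1)$. Define $F^+(g)=\mathbb EF(g\circ O)$ for images on $\mathbb R^{k+1}$.

This operator is equivariant. It is also $K$-smooth, because we may differentiate under the expectation and the preimage of a slab under $O$ contains a slab of the same width. Let $\pi:\mathbb R^{k+1}\to\mathbb R^k$ be the coordinate projection.

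**Lemma A.4.** *For every $k$-dimensional $f\in\mathcal K$, we have $|F^+(f\circ\pi)-F(f)|\le CKk^{-1/3}$.*

**Proof.** Use $u$ from §A.3 with $d=N=k$. For a unit vector $e$, let the columns of $E$ be an orthonormal basis of $e^\perp$. For $\beta\in\mathbb R^k$ set

$$\Psi(\beta,e)=\mathbb E_R\,u(R[\beta,E]),$$

with $R$ uniform in $O(k)$. This does not depend on the choice of $E$, and it is unchanged when $\beta$ and $e$ are rotated together. By Lemma A.2, $\Psi$ is $M$-Lipschitz in $\beta$ and $|\Delta_\beta\Psi|\le M$. It is also $M$-Lipschitz in $e$. Indeed, bases of $e^\perp$ and $e'^\perp$ can be chosen to differ in only one column, by a vector of length $|e-e'|$.

The matrix $(\pi O)(\pi O)^T$ has the form $I-e'e'^T+\lambda^2e'e'^T$, where $e'$ is a uniform unit vector independent of $\lambda\in[0,1]$. Hence

$$\mathbb Eu(\pi O)=\mathbb E\Psi(\lambda e,e),\qquad u(I)=\Psi(e,e).$$

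It suffices to bound $|\Psi(\lambda e,e)-\Psi(0,e)|$ for all $\lambda\in[0,1]$.

Let $0<\tau\le1$, $\beta=\sqrt\tau Z$ and $\beta'=\beta+\lambda e$. By (4), $\mathbb E\Psi(\beta,e)$ is within $M\tau/2$ of $\Psi(0,e)$, and $\mathbb E\Psi(\beta',e)$ is within $M\tau/2$ of $\Psi(\lambda e,e)$.

Let $R'$ be the plane rotation that takes the direction of $\beta'$ to that of $\beta$. Then

$$|R'e-e|\le\frac2{|\beta|},\qquad|R'\beta'-\beta|=\big||\beta'|-|\beta|\big|\le\frac{1+2|\beta\cdot e|}{|\beta|}.$$

We have $\Psi(\beta',e)=\Psi(R'\beta',R'e)$ and $\mathbb E|Z|^{-2}=1/(k-2)$. The Lipschitz bounds and Cauchy–Schwarz therefore give

$$\mathbb E|\Psi(\beta',e)-\Psi(\beta,e)|\le\frac{5M}{\sqrt{\tau(k-2)}}.$$

Take $\tau=k^{-1/3}$ and let $\rho\to\infty$. ∎

**Proof of Theorem 3.4.** For $d\le2$ take $G=0$. Otherwise let $n=\lceil d^{1/6}\rceil$. Apply the extension $n+1$ times to obtain a $K$-smooth operator $\hat F$ on $\mathbb R^{d+n+1}$. Adding unused coordinates preserves $\mathcal K$, so Lemma A.4 gives

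$$|\hat F(f\circ[I,0,0])-F(f)|\le CK(n+1)d^{-1/3}.$$

For every $D$, define $G_D(g)=\mathbb E\hat F(g\circ[0,W,0])$, where $W$ is now $D\times n$. Lemma A.3 gives $|F(f)-G_d(f)|\le CKd^{-1/6}$.

If $AA^T=I$, then $AW$ again has independent $N(0,1/n)$ entries, so $G$ satisfies (1). The slab $|x_1|<\ell$ pulls back to a slab of half-width $\ell/|w|$, where $w$ is the first row of $W$. Thus $G$ satisfies (2) with constant $K\,\mathbb E\max(1,|w|)^5\le CK$. ∎

## B Proof that smooth operators are limits of moment kernel networks

### B.1 Networks are smooth

Bessel's inequality for Hermite polynomials, and integration by parts in $t$, give

$$|\nabla^kP_tg(x)|\le\sqrt{k!}\;t^{-k/2}\big(P_t(g^2)(x)\big)^{1/2},\qquad\Delta Q_\varphi=Q_{-2\varphi'}. \tag{7}$$

**Lemma B.1.** *Every network is a smooth dimension-agnostic family. For every feature $T$ and every $k\ge0$, the quantity $\|T\|_k=\sup_{d,f,x}|\nabla^kT(f)(x)|_*$ is finite.*

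**Proof.** If $AA^T=I$, each operation commutes with the pullback $T\mapsto(A^T)^{\otimes r}\,T\circ A$ of rank-$r$ fields. This gives (1). In each dimension, features are smooth functions of the image, as compositions of bounded linear maps and smooth pointwise maps.

Let $\omega(x)$ be either $1$ or $\cosh x_1$. In both cases $P_t\omega\le e^{t/2}\omega$ and $P_t(\omega^2)\le e^{2t}\omega^2$. We claim that for all $k,m\ge0$,

$$\big|\nabla^kD^mT(f)[g_1,\dots,g_m](x)\big|_*\le C_{T,k,m}\,\omega(x)$$

whenever $|g_1|\le\omega$ and $|g_2|,\dots,|g_m|\le1$. The constant does not depend on $d$ or $f$.

For $T=Q_\varphi f_j$ this follows from (7), since traces of derivatives are Laplacians. Linear combinations preserve the claim. So do Gaussian moment convolutions, since $Q_\varphi$ commutes with derivatives and traces.

The derivatives of a gate are sums of permuted tensor products of derivatives of $s$ and $T$, multiplied by bounded derivatives of $\operatorname{sig}$. When $m\ge1$, exactly one factor contains $g_1$. Submultiplicativity of $|\cdot|_*$ completes the induction.

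If $\|g_1\|_\infty\le1$ and $g_1$ vanishes on $\{|x_1|<\ell\}$, then $|g_1|\le\cosh(x_1)/\cosh\ell$. Evaluating the claim at $x=0$ gives (2). ∎

### B.2 Networks compute contractions

**Lemma B.2.** *Let $h_i=Q_{\varphi_i}f_{j_i}$. Every complete trace of $\nabla^{k_1}h_1\otimes\dots\otimes\nabla^{k_m}h_m$ is a limit of networks, uniformly over all dimensions and images.*

**Proof.** Let $\mathcal N$ be the closure of the features in the seminorms $\|\cdot\|_k$. The product and chain rules used above show that all network operations are continuous in these seminorms, so they preserve $\mathcal N$.

If $\varphi$ is a smooth probability density supported in $(0,\eta)$, then (4) gives $\|Q_\varphi T-T\|_k\le\frac\eta2\|T\|_{k+2}$. Hence $\mathcal N$ is closed under gradients, traces and permutations.

As $\eta\to0$, the function $\frac4\eta(\operatorname{sig}(\eta s)-\frac12)$ tends to $s$ with all derivatives on bounded sets. Hence $sT\in\mathcal N$ whenever $s,T\in\mathcal N$ and $s$ is scalar.

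Finally, up to a permutation of indices in the last term,

$$\nabla^kh\otimes T=\nabla(\nabla^{k-1}h\otimes T)-\nabla^{k-1}h\otimes\nabla T .$$

Induction on $k$ shows that $\nabla^kh\otimes T\in\mathcal N$ for all scalar $h\in\mathcal N$ and all $T\in\mathcal N$. Build the tensor product one factor at a time and take its trace. ∎

### B.3 Networks compute Gaussian correlations

**Lemma B.3.** *For every positive semidefinite $\Sigma$ and every polynomial $H$, the function $f\mapsto\mathbb E_\Sigma H(f(X_1),\dots,f(X_m))$ is a uniform limit of networks on $\mathcal K$.*

**Proof.** By linearity, and by repeating points, it suffices to treat $\mathbb E_\Sigma\prod_if_{j_i}(X_i)$. Let $\varphi$ be a smooth probability density supported in $(0,\eta)$, and put $h_i=Q_\varphi f_{j_i}$. By (4), replacing each $f_{j_i}$ by $P_\eta h_i$ changes the expectation by at most $mL\eta$.

Let $\Sigma(z)$ be $\Sigma$ with its off-diagonal entries multiplied by $z\in[0,1]$. It is positive semidefinite. Put

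$$w(z)=\mathbb E_{\Sigma(z)}\prod_iP_\eta h_i(X_i).$$

We must approximate $w(1)$. By (3),

$$w^{(k)}(z)=\mathbb E_{\Sigma(z)}\Big(\sum_{i<j}\Sigma_{ij}\nabla_i\cdot\nabla_j\Big)^k\prod_iP_\eta h_i(X_i).$$

At $z=0$ the points are independent. So $w^{(k)}(0)$ is a fixed linear combination of contractions of the tensors $\nabla^{k_i}P_{\Sigma_{ii}+\eta}h_i(0)$. Since $P_tQ_\varphi=Q_{\varphi(\cdot-t)}$, Lemma B.2 applies to it.

The Taylor series at $0$ need not converge at $1$, so we continue it analytically. Put $S=1+\sum_{i<j}|\Sigma_{ij}|$. Each term of $w^{(k)}$ is a contraction without loops, with $\sum_ik_i=2k$. By (7),

$$|w^{(k)}(z)|\le S^k\sqrt{(2k)!}\,\eta^{-k}\le(2S/\eta)^kk!\qquad(0\le z\le1).$$

Thus $w$ extends holomorphically, with $|w|\le2$, to the set $U$ of points within $\eta/(4S)$ of $[0,1]$.

Let $\zeta$ map the unit disc conformally onto $U$, with $\zeta(0)=0$ and $\zeta'(0)>0$. By symmetry $\zeta$ has real coefficients, and $\zeta(r)=1$ for some $r\in(0,1)$. The Taylor polynomial of $w\circ\zeta$ of degree $J$, evaluated at $r$, is within $2r^{J+1}/(1-r)$ of $w(1)$. It is a linear combination of $w(0),\dots,w^{(J)}(0)$ whose coefficients do not depend on $d$ or $f$. Choose $\eta$ small and then $J$ large. ∎

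### B.4 Finitely many samples suffice

**Lemma B.4.** *Given $\varepsilon,K,L,c$, there are $m$, $\Sigma$ and a finite set of polynomials with the following property. Every $K$-smooth dimension-agnostic family satisfies the inequality in Corollary 3.2(c) with one of these polynomials as $H$.*

**Proof.** By Theorem 3.3, fix $n$ such that $\mathbb E|F_n(f\circ W)-F_d(f)|\le\varepsilon/4$. Then fix $\ell$ with $2nK(1+\ell)^{-5}\le\varepsilon/4$, and let $\Omega=[-2\ell,2\ell]^n$.

We first show that slices are equicontinuous in probability, uniformly in $d$. For $y,y'\in\Omega$, let $\Sigma(z)$ interpolate linearly between the covariances of $(Wy,Wy)$ and $(Wy,Wy')$. Its derivative is $O(|y-y'|)$. For one channel of $f$, put

$$\mu_k=\sup_{0\le z\le1}\mathbb E_{\Sigma(z)}(f(X_1)-f(X_2))^{2k}.$$

Apply any of the operators $\nabla_i\cdot\nabla_j$ to $(f(X_1)-f(X_2))^{2k}$. Since $|f|\le1$ and $|\nabla f|,|\Delta f|\le L$, the result is at most a constant times $(f(X_1)-f(X_2))^{2k-2}$ in absolute value. For $k\ge1$ the expectation vanishes at $z=0$. So (3) gives $\mu_k\le C_k|y-y'|\mu_{k-1}$, and hence

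$$\mathbb E|f(Wy)-f(Wy')|^{2k}\le C'_k|y-y'|^k,$$

with constants independent of $d$ and $f$. Take $k=n+1$. By the Kolmogorov–Chentsov criterion, the laws of all these slices form a tight family in $C(\Omega;\mathbb R^c)$.

Choose a fine net $y_1,\dots,y_m$ of $\Omega$. Choose a continuous partition of unity $p_1,\dots,p_m$ on $\mathbb R^n$ such that, within $\Omega$, each $p_l$ is supported near $y_l$. Define

$$H_0(z_1,\dots,z_m)=F_n\Big(\sum_lp_lz_l\Big)\quad\text{on }[-1,1]^{cm}.$$

By tightness and (5), a sufficiently fine net gives

$$\mathbb E\big|F_n(f\circ W)-H_0(f(Wy_1),\dots,f(Wy_m))\big|\le\varepsilon/2,$$

and this net depends only on $\varepsilon,K,L,c$. The points $Wy_i$ have $\Sigma_{ij}=y_i\cdot y_j/n$.

Every such $H_0$ is bounded by $K$ and is $K$-Lipschitz in the maximum norm. By the Arzelà–Ascoli and Weierstrass theorems, one finite set of polynomials approximates all of them within $\varepsilon/4$. ∎

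### B.5 Completing the proofs

**Proof of Theorem 3.1.** For part 2, apply Lemma B.4 with $\varepsilon/2$. For each polynomial in the resulting set, Lemma B.3 supplies one network with error at most $\varepsilon/2$.

For part 1, choose $d_0$ such that the error in Theorem 3.4 is at most $\varepsilon/2$ for $d\ge d_0$. Part 2, with parameters $\varepsilon/2$ and $CK$, handles all these dimensions. It remains to give a finite list for each $d<d_0$. This is a fixed-dimension argument in the spirit of [2].

Images in $\mathcal K$ are $L$-Lipschitz. By (5) and the net construction of Lemma B.4, $F(f)$ is within $\varepsilon/2$ of $H(f(y_1),\dots,f(y_m))$. Here the points are fixed and $H$ belongs to a fixed finite set of polynomials. Since $F$ and $\mathcal K$ are invariant under $O(d)$, the same error bound holds for

$$\mathbb E_RH(f(Ry_1),\dots,f(Ry_m)),\qquad R\text{ uniform in }O(d).$$

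With arbitrarily small uniform error, we may replace $f$ by $h=Q_\varphi f$ using (4), and then replace $h$ by a Taylor polynomial at $0$ using (7). The resulting expression pairs tensor products of the derivatives $\nabla^kh_j(0)$ with constant $O(d)$-invariant tensors. By the first fundamental theorem for $O(d)$ [16], such tensors are linear combinations of products of Kronecker deltas. Lemma B.2 now supplies one network for each $H$. ∎

**Proof of Corollary 3.2.** Lemma B.1 gives (a)⇒(b), and Lemma B.4 gives (b)⇒(c). For (c)⇒(a), approximate $H$ by a polynomial on $[-1,1]^{cm}$ and apply Lemma B.3. ∎

## C Proof of the lower bounds

We use one channel. Let $S(f)=\nabla^2P_1f(0)$. By (7), $|S(g)|^2\le2\,\mathbb Eg(Z)^2$. So $|S(f)|^2\le8$ on images, and $S(g)$ decays faster than any power of $\ell$ when $\|g\|_\infty\le1$ and $g$ vanishes on $\{|x_1|<\ell\}$. It therefore suffices to bound derivatives with respect to $S$ in the Frobenius norm. Any function of the nonzero eigenvalues of $S(f)$ satisfies (1).

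### C.1 Images with a flat spectrum

For even $d$, let

$$q_d(x)=d^{-1/2}\sum_{i=1}^d(-1)^i\cos x_i,\qquad f_d=\psi(q_d).$$

Here $\psi\neq0$ is smooth, odd, supported in $[-1,1]$, and nonnegative on $[0,1]$. We have $\Delta q_d=-q_d$ and $|\nabla^kq_d|\le1$ for $k\ge1$. Hence $|\nabla^kq_d|_*\le1$ wherever $|q_d|\le1$. By the chain rule, after scaling $\psi$ by an absolute constant, every $f_d$ lies in $\mathcal K$.

The matrix $S(f_d)$ is diagonal, because $f_d$ is even in each coordinate. Its entries are

$$S_{ii}=d^{-1}\,\mathbb E[\psi''(q_d(Z))\sin^2Z_i]-(-1)^id^{-1/2}\,\mathbb E[\psi'(q_d(Z))\cos Z_i].$$

By the central limit theorem, $(q_d(Z),Z_i)$ converges in law to an independent pair $(\xi,Z_i)$, where $\xi$ is a nondegenerate centered Gaussian. By symmetry among indices of equal parity, we obtain, uniformly in $i$,

$$\sqrt d\,|S_{ii}|\to\beta:=e^{-1/2}\,\mathbb E\psi'(\xi)=e^{-1/2}\,\frac{\mathbb E[\xi\psi(\xi)]}{\mathbb E\xi^2}>0. \tag{8}$$

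### C.2 Detecting small eigenvalues

For $0<\delta\le1$ and a symmetric matrix $S$ with eigenvalues $\lambda_i$, define

$$U_\delta(S)=\sum_i\frac{\delta^2\lambda_i^2}{\delta^2+\lambda_i^2}=d\delta^2-\delta^3\operatorname{Im}\operatorname{tr}(S-\mathrm i\delta I)^{-1}.$$

This increases with $\delta$, and $0\le U_\delta\le\min(|S|^2,d\delta^2)$. The resolvent has operator norm at most $1/\delta$. Differentiating it gives $\|D^mU_\delta\|\le m!\,\delta^{2-m}$ for $m\ge2$. Since $DU_\delta(0)=0$, we also have $\|DU_\delta(S)\|\le2|S|$.

Put $a=\beta^2/3$, which is less than $1$ because $|S(f_d)|^2\le2$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,a]$ and to $1$ on $[2a,\infty)$.

**Proof of Theorem 3.5, part 1.** Take $\delta^2=a/n$ and

$$F(f)=\delta^{r-2}\chi\big(U_\delta(S(f))\big).$$

By the chain rule, its derivatives in $S$ up to order $r$ are bounded by an absolute constant. For $d\le n$ we have $U_\delta\le a$, so $F$ vanishes. By (8), $U_\delta(S(f_d))\to\beta^2=3a$ as $d\to\infty$. Hence $F(f_d)=(a/n)^{(r-2)/2}$ for large even $d$. ∎

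**Proof of Theorem 3.5, part 2.** Let $\delta_j=100^{-j}$ and $V_j=U_{\delta_j}-U_{\delta_{j+1}}\ge0$ for $j\ge0$. Define

$$F(f)=\sum_{j\text{ even}}\chi\big(V_j(S(f))\big).$$

In each dimension the sum is finite, because $V_j\le d\delta_j^2$. Since $\sum_jV_j\le8$, at most $8/a$ terms contribute to the value or the derivatives at any image. Each term has uniformly bounded derivatives of orders one and two. So $F$ is bounded and satisfies (2) for $m\le2$.

Choose even $d_j$ with $\beta/\sqrt{d_j}\sim\delta_j/10$. By (8), at $S(f_{d_j})$ and as $j\to\infty$,

$$|S|^2\to\beta^2,\qquad U_{\delta_j}\to\tfrac{100}{101}\beta^2,\qquad U_{\delta_{j+1}}\to\tfrac1{101}\beta^2 .$$

For large $j$ we therefore have $V_j>2a$, and $V_i<a$ for all $i\ne j$. So $F(f_{d_j})$ alternates between $1$ and $0$.

On the other hand, fix $\Sigma$. The vector $(q_d(X_1),\dots,q_d(X_m))$ is a normalized sum of $d/2$ independent, identically distributed, bounded, centered vectors, so it converges in law. By Corollary 3.2(c), the values of any network on $f_d$ then form a Cauchy sequence. Its uniform distance from $F$ on $\mathcal K$ is therefore at least $1/2$. ∎
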